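# Time-constrained control of anonymous memoryless followers based on linear search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of double integrators must visit target regions before given deadlines, and only some agents know the targets. The others measure their own velocity and the noisy relative positions of their neighbors, in a common frame, on an unknown connected undirected graph. They have no memory, clock or messages, and cannot tell which neighbor to follow. We show that this problem is governed by the linear search (cow-path) problem. One Lipschitz feedback, which uses neither the network depth $D$ nor the noise bound $\delta$, approaches a fixed target with ultimate error at most $9D\delta$ on every such graph. The constant 9 is optimal among all continuous anonymous memoryless laws. Without noise or saturation, a second tuning reduces the error from $R$ to $r$ in time $(3.5911\ldots+o(1))D\tau\ln(R/r)$ as $D,R/r\to\infty$, where $\tau$ is the lag of one agent. This constant is optimal among order-preserving laws with the same lag. Both lower bounds are proved for scalar agents on large rings, with the informed agent at rest on the target. Explicit deadlines are also obtained under speed and input constraints.

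## I. INTRODUCTION

A group of robots can be scheduled to visit a sequence of regions only if the time needed for each visit is known. Yu and Dimarogonas [1] studied this question for double integrators divided into *active* agents, which know the targets, and *passive* agents, which do not. Their design is based on prescribed performance control [2]. It gives every agent the deadlines and the team size, and it assumes exact measurements and unconstrained inputs. They note that a passive agent does not know whether its neighbors are active, and they leave the minimal transition time under physical constraints undetermined. This paper asks what that ignorance costs, in accuracy and in time.

Standard memoryless rules spread information slowly. Smooth local averaging needs order $N^2$ steps on a line of $N$ agents [3]. With one leader and bounded degrees and weights, the smallest grounded Laplacian eigenvalue is $O(1/N)$, even on expanders [4]. The midrange rule has worst-case time quadratic in the diameter [5]. Consensus in linear time is possible with extra variables, messages and a bound on $N$ [6], [7]. Sliding-mode laws track a leader exactly when measurements are exact, using discontinuous feedback [8].

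The closest earlier work is on gradient clock synchronization [9], [10]. There, a node compares its largest and smallest offsets with alternating thresholds, spaced according to a known error bound. Lenzen [11] tracks an external reference with error linear in the diameter and adapts to the actual link errors. His method needs a bound on their variation, and it uses non-local communication to recover from arbitrary states. We borrow the idea of alternation from this literature. Our rule is also a biased midrange rule, whose constant-bias version is studied in [12], and comparison with distance cones is standard for such rules [13]. The constants $9$ and $3.5911\ldots$ are classical in linear search [14], [15]. To our knowledge, their connection with distributed control is new.

The contributions are the following.

i) Every search strategy on the line is turned into a saturated memoryless controller. On every connected undirected graph, its ultimate error per hop is bounded by the search time.

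ii) A converse is proved for scalar agents on large rings whose active agent rests on the target. Every continuous anonymous memoryless law that works on a noise-free triangle determines a search strategy, and its error per hop is at least the search time. When the noise bound is unknown, the optimal amplification is therefore exactly 9 per hop. For agents that know the graph it is 1 per hop, and for odd or homogeneous laws the total amplification is at least quadratic in the depth.

iii) A completion time linear in the depth, up to a logarithmic factor, is proved under noise and input constraints. For scalar order-preserving laws, a lower bound on the same rings matches the leading constant of the noise-free, unsaturated bound.

Section II collects preliminaries and Section III states the problem. The results are in Section IV, followed by an example in Section V and conclusions in Section VI. Proofs are given in the Appendix.

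## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the maximum norm, $a^+=\max\{a,0\}$, and $\operatorname{sat}_b$ for the projection of $\mathbb R$ onto $[-b,b]$. The Euclidean ball with center $c$ and radius $r$ is $\mathcal B(c,r)$.

### B. Graph Theory

Let $\mathcal G$ be a fixed connected undirected graph on $\{1,\dots,N\}$, with neighbor sets $\mathcal N_i$ and a nonempty set $\mathbf I$ of active agents. An extra node $0$ represents the reference. Agent $i$ uses the nodes in $\mathcal S_i$, where $\mathcal S_i=\{0\}$ for $i\in\mathbf I$ and $\mathcal S_i=\mathcal N_i$ otherwise.

The *depths* are $d_0=0$ and $d_i=1+\operatorname{dist}(i,\mathbf I)$, and $D=\max_i d_i$. Each $\mathcal S_i$ contains a node of depth $d_i-1$, and all its nodes have depth between $d_i-1$ and $d_i+1$.

### C. Linear Search

A *search path* is a 1-Lipschitz function $H:[0,\infty)\to\mathbb R$ with $H(0)=0$. Its hitting and cover times, possibly infinite, are
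$$P_H(w)=\inf\{p:H(p)=w\},\qquad C_H(\lambda)=\max\{P_H(\lambda),P_H(-\lambda)\}.$$

For $\rho\ge2$ and $k\in\mathbb Z$, let $q_k=\rho^k$ and $a_k=(q_{k+1}-q_k)/2$. The *zigzag* $H_\rho$ is given by
$$H_\rho(p)=(-1)^k\min\{p-q_k,\;q_{k+1}-p\},\qquad q_k\le p\le q_{k+1}.$$
For $\lambda>0$, let $k(\lambda)$ be the least odd $k$ with $a_k\ge\lambda$. Then $a_{k(\lambda)}<\rho^2\lambda$, so
$$P_{H_\rho}(-\lambda)=q_{k(\lambda)}+\lambda\le\kappa_\rho\lambda,\qquad \kappa_\rho:=1+\frac{2\rho^2}{\rho-1}.\tag{1}$$
Even indices give the same bound for $+\lambda$. In particular, $C_{H_2}(\lambda)\le9\lambda$.

The next lemma is a local form of the theorem of Beck and Newman [14]. A proof is included for completeness.

**Lemma 1.** Every search path satisfies $\limsup_{\lambda\downarrow0}C_H(\lambda)/\lambda\ge9$.

We also use
$$\gamma_*:=\min_{\rho>1}\frac{1+\rho}{\ln\rho}=3.5911\ldots,\tag{2}$$
where the minimum is attained at $\rho=\gamma_*$. The optimal ratio for randomized linear search is $1+\gamma_*$ [14], [15].

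## III. PROBLEM FORMULATION

### A. Agent dynamics

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$. They share oriented coordinate axes and a unit of length. Agent $i$ measures $v_i$ and the list $y_i=(y_{ij})_{j\in\mathcal S_i}$, where
$$y_{ij}=x_j-x_i+\eta_{ij}(t),\qquad\|\eta_{ij}(t)\|\le\delta .$$
The errors are arbitrary measurable functions within this bound, and $\eta_{ij}$ is unrelated to $\eta_{ji}$. The agents do not know $\delta$, $N$ or $\mathcal G$.

### B. Task Specifications

As in [1], a task is completed when all agents lie in a region $\mathcal B(c,r)$. The reference $x_0(t)$ is either the center $c$ or a moving point. The tracking errors are $e_i=x_i-x_0$.

### C. Admissible control laws

**Definition 1.** An *anonymous memoryless law* for the passive agents is $u_i=F(y_i;v_i)$. For each list length, $F$ is continuous, common to all passive agents, and invariant under permutations of the list.

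**Definition 2.** For $n=1$, such a law is *cooperative with lag $\tau>0$* if
$$u_i=L\big(f(y_i)-\tau v_i\big),\qquad L\tau^2\ge4,\tag{3}$$
where $f$ is nondecreasing in each entry, 1-Lipschitz for $\|\cdot\|$, and $f(0)=0$.

Like the law in [1], (3) combines an attraction to the neighbors with velocity damping. The position gain is $L$, and the condition $L\tau^2\ge4$ makes the closed loop order-preserving. With one neighbor and $f(y)=y$, an agent trails a constant-speed neighbor by $\tau$ time units.

**Problem 1.** Find the best accuracy and completion time that these laws can guarantee on networks of depth $D$, and a controller that attains them.

## IV. SOLUTION

The solution rests on one observation. In a chain with uniform spacing $p$, every interior agent sees $(p,-p)$, whichever end is active. All of them therefore apply the same command, say $H(p)$. To overcome a bias of unknown size and sign, the spacing must grow until $H(p)$ reaches the right value. The spacing plays the role of time in a search on the line.

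### A. Controller synthesis

Let $\overline y$ and $\underline y$ be the largest and smallest entries of a scalar list $y$. For a search path $H$, define
$$\Phi_H(y)=\frac{\overline y+\underline y}{2}+H\Big(\frac{\overline y-\underline y}{2}\Big).$$
Since $H$ is 1-Lipschitz, $\Phi_H$ is nondecreasing in $\overline y$ and $\underline y$. Adding a constant to all entries adds that constant to $\Phi_H$. Hence $\Phi_H$ is 1-Lipschitz.

Fix $L,\tau>0$ with $L\tau^2\ge4$ and a speed limit $V\in(0,\infty]$. Every agent applies, in each coordinate,
$$u_i=L\big(\operatorname{sat}_{\tau V}\Phi_H(y_i)-\tau v_i\big).\tag{4}$$
In each coordinate this law is cooperative with lag $\tau$. Errors are measured by
$$E_i=\max\{\|e_i\|,\ \|e_i+\theta\dot e_i\|\},\qquad\theta:=\frac{2}{L\tau}\le\frac\tau2 .$$

**Assumption 1.** The velocity $\dot x_0$ is locally absolutely continuous, and $\|\dot x_0+\ddot x_0/(L\tau)\|\le V_0$ for some finite $V_0\le V$.

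**Theorem 1.** Suppose Assumption 1 holds, let $H$ be any search path, and put $\Delta=\delta+\tau V_0$. Under (4), on every connected undirected graph:

i) if $\|v_i(0)\|\le V$, then $\|v_i\|\le V$ and $\|u_i\|\le2L\tau V$ at all times;

ii) if all $E_i(0)=0$, then $E_i(t)\le d_i\,C_H(\Delta)$ for all $t\ge0$;

iii) if $V_0<V$, then from every initial state $\limsup_{t\to\infty}E_i(t)\le d_i\,C_H(\lambda)$ for every $\lambda>\Delta$.

For $H=H_2$, the bounds in ii) and iii) can be replaced by $9d_i(\delta+\tau V_0)$.

**Theorem 2.** Let the reference be constant and let $H=H_\rho$ with $\rho\ge2$. Suppose $R>0$, $\max_iE_i(0)\le R$ and $r>\kappa_\rho D\delta$. Under (4), on every connected undirected graph, $E_i(t)\le r$ for all $i$ and all $t\ge T(R,r)$, where
$$T(R,r)=\frac RV+\tau B\left[\frac{\ln\big(1+\kappa_\rho\min\{R,D\tau V\}/r\big)}{2\ln\rho}+\frac{(\rho^2+2)\,r}{r-\kappa_\rho D\delta}\right]\tag{5}$$
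and $B=2(1+\rho)D+\rho^2\sqrt D$.

**Remark 1.** The term $R/V$ is the travel time at full speed, and the rest of (5) is the cost of coordination. For $\delta=0$, $V=\infty$ and $\rho=\gamma_*$,
$$T(R,r)=(\gamma_*+o(1))\,D\tau\ln(R/r)\qquad\text{as } D,\ R/r\to\infty .\tag{6}$$

### B. Task scheduling

Consider regions $\mathcal B(c_l,r_l)$, $l=1,\dots,M$, to be visited in this order, and put $\hat r_l=r_l/\sqrt n$. Let $R_1>0$ bound the initial errors $E_i$ relative to $c_1$, and let $R_l=\|c_l-c_{l-1}\|+\hat r_{l-1}$ for $l\ge2$. Applying Theorem 2 to each task in turn gives the following.

**Corollary 1.** Use (4) with $H=H_2$, and suppose $\hat r_l>9D\delta$ for all $l$. Let $t_1=0$ and $t_{l+1}\ge t_l+T(R_l,\hat r_l)$, and set $x_0=c_l$ on $[t_l,t_{l+1})$. Then all agents lie in $\mathcal B(c_l,r_l)$ throughout $[t_l+T(R_l,\hat r_l),\,t_{l+1}]$.

**Remark 2.** This supplies a certified transition time for the input-constrained scheduler suggested in [1]. Only the planner needs upper bounds on $D$ and $\delta$. The passive agents need no knowledge of the schedule, and nobody has to detect that a task is complete.

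### C. Limits of performance

Let $n=1$. For $D\ge2$, let $\mathcal C_D$ be the ring of $2D-1$ agents with one active agent, which stays at rest on the target $0$. Its depth is $D$.

For a law $F$, let $\mathcal A_F(D,\delta)$ be the supremum of $\limsup_{t\to\infty}\max_i|x_i(t)|$ over all initial states, admissible measurement errors and solutions on $\mathcal C_D$. Finite escape counts as $\infty$. Thus $\mathcal A_F(2,0)=0$ says only that the law works on a noise-free triangle. The *drift* of the law is $h(p)=F(p,-p;0)$.

**Theorem 3.** Let $F$ be a scalar anonymous memoryless law with $\mathcal A_F(2,0)=0$.

i) There is a search path $H$ such that
$$\liminf_{D\to\infty}\frac{\mathcal A_F(D,\delta)}{D}\ge C_H(\lambda)\qquad\text{whenever }0<\lambda<\delta .$$

ii) Consequently,
$$\limsup_{\delta\downarrow0}\ \liminf_{D\to\infty}\frac{\mathcal A_F(D,\delta)}{D\delta}\ge9 .$$

iii) If the drift does not take both signs on $[0,p_0]$, then for all $D\ge2$ and $\delta>0$,
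$$\mathcal A_F(D,\delta)\ge\min\{p_0,\ \delta(D-1)(D-2)/2\}.$$

**Remark 3.** Theorem 3 assumes no monotonicity, gain bound or input bound. Together with Theorem 1, it identifies the attainable errors per hop, as functions of $\delta$, with the cover times of search paths, up to their values at jumps. In particular, no law in Definition 1 improves the constant 9 for all noise levels.

**Remark 4.** By iii), an error bound $O(D\delta)$ for all $D$ and $\delta$ forces the drift to change sign infinitely often near $0$. This excludes every odd, positively homogeneous, real-analytic or semialgebraic law. The oscillation in (4) is therefore necessary. So is the shared orientation, since a law that is invariant under reversing the axis is odd.

**Theorem 4.** Consider a cooperative law with lag $\tau$ on $\mathcal C_D$ with $\delta=0$. Start the passive agents at rest, either all at $R>0$ or all at $-R$.

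i) For each $\gamma\in(0,\gamma_*)$ there are $D_0$ and $c_0>0$, depending only on $\gamma$, with the following property. If $D\ge D_0$ and $0<r<R$, then in one of the two runs the deepest agents stay outside $[-r,r]$ for all $t<\gamma D\tau\ln(c_0R/r)$.

ii) If the drift does not take both signs on $[0,R/(D-1)]$, then in one of the two runs they stay outside $[-R/4,R/4]$ for all $t\le(D-1)^2\tau/4$.

Hence the constant in (6) is optimal among cooperative laws, even those tuned to $D$, $R$ and $r$. The next statement, proved by standard arguments, compares (4) with controllers that know the graph.

**Proposition 1.** Let $n=1$, let the reference be constant, and fix any $\mathcal G$ and $\mathbf I$.

i) Consider any deterministic controller whose only sensors are the $y_i$ and $v_i$, with memory and messages allowed. For each agent $i$, the worst-case ultimate error is at least $d_i\delta$.

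ii) Let $u_i=L(f_i(y_i)-\tau v_i)$ with arbitrary 1-Lipschitz $f_i$, let $\delta=0$, and start all agents at rest at $0$. At any time $t\le D\tau/11$, the error of a deepest agent exceeds $R/2$ for one of the targets $\pm R$.

The bound in i) is attained when each agent follows one node of smaller depth. Thus, on every graph, (4) with $H_2$ is within a factor 9 of the best accuracy available with full knowledge. Without noise or saturation, it also halves the error within a constant factor of the best time available to the laws in ii).

## V. EXAMPLE

The following numbers are evaluations of the theorems, not simulations. Take the ring $\mathcal C_{1001}$.

With $\delta=1$ mm, every odd law covered by Theorem 3 has worst-case ultimate error at least $499.5$ m. The controller (4) with $H_2$ guarantees $9.009$ m.

With $\delta=0$, every odd cooperative law needs more than $2.5\times10^5\,\tau$ in the worst case to reduce the error by a factor 4. For $\rho=2$ and $V=\infty$, formula (5) gives a reduction by a factor $10^6$ within $1.1\times10^5\,\tau$.

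The gap can be larger on other graphs. On a complete binary tree with an active root, $D=\log_2(N+1)$, so the noise-free, unsaturated controller halves the error in time $O(\tau\log N)$. Laplacian feedback with fixed gains has decay rate $O(1/N)$ there, by [4, Lemma 3.2].

## VI. CONCLUSIONS

For scalar anonymous memoryless followers of a resting leader, worst-case accuracy on large undirected networks is a linear search problem, and the price of not knowing whom to follow is exactly 9. For cooperative laws, the optimal settling constant is $\gamma_*$. The controllers work in any dimension and give explicit deadlines under input constraints. The sharp lower bounds are proved only for $n=1$. Whether coupling the coordinates can improve on 9, and whether a non-cooperative law can improve on $\gamma_*$, remain open.

## APPENDIX

Since (4) acts coordinatewise, we take $n=1$. Put $\mathcal Lx=\ddot x/L+\tau\dot x$. Write $x\preceq w$ at a given time if $x\le w$ and $x+\theta\dot x\le w+\theta\dot w$.

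The following is a version of the comparison principle for monotone systems [16].

**Lemma 2.** Let $J$ be a subset of a finite index set. For $i\in J$, let $G_i(x,t)$ be a nondecreasing 1-Lipschitz function of the differences $(x_j-x_i)_j$. Suppose that on an interval starting at $t_0$:

- $\mathcal Lx_i\le G_i(x,t)$ and $\mathcal Lw_i\ge G_i(w,t)$ almost everywhere, for $i\in J$;
- $x_j\le w_j$ for $j\notin J$.

If $x_i\preceq w_i$ at $t_0$ for all $i\in J$, then this holds on the whole interval.

*Proof.* Let $\alpha=4/(L\tau^2)\le1$, so that $(1+\theta\,d/dt)^2=1+\alpha\mathcal L$. The map $\Gamma_i=x_i+\alpha G_i$ is nondecreasing in every coordinate and commutes with adding a constant to all coordinates. Put $\xi=x-w$, $\zeta_i=\xi_i+\theta\dot\xi_i$ and $\mu=\max_{i\in J}\max\{0,\xi_i,\zeta_i\}$. For $i\in J$,
$$\theta\dot\xi_i+\xi_i=\zeta_i\le\mu,\qquad\theta\dot\zeta_i+\zeta_i\le\Gamma_i(x,t)-\Gamma_i(w,t)\le\mu .$$
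Variation of constants gives $\mu(t)\le\theta^{-1}\int_{t_0}^t\mu$. By Gronwall's inequality, $\mu=0$. $\square$

**Lemma 3.** There are nonincreasing functions $Y_d:\mathbb R\to[0,\infty)$, $d\ge0$, tending to $0$ at $+\infty$, such that

a) $\mathcal LY_d=Y_{d-1}-Y_d\in[-1,0]$ for $d\ge1$;

b) $Y_d(t)=d-t/\tau$ for $t\le0$;

c) $Y_d(t)\le\sqrt d/2$ for $t\ge d\tau$.

*Proof.* Since $L\tau^2\ge4$, we can write $1+\mathcal L=(1+\theta_1\,d/dt)(1+\theta_2\,d/dt)$ with $\theta_1,\theta_2>0$ and $\theta_1+\theta_2=\tau$. Let $Z_0=0$. Obtain $Z_d$ from $Z_{d-1}$ by adding two new independent exponential random variables with means $\theta_1$ and $\theta_2$. Set $Y_d(t)=\mathbb E(Z_d-t)^+/\tau$.

Convolution with the exponential density of mean $\theta_j$ inverts $1+\theta_j\,d/dt$. Also, $Z_d-Z_{d-1}$ is nonnegative with mean $\tau$. These facts give a) and b). Finally, $\operatorname{Var}Z_d\le d\tau^2$, so $\mathbb E(Z_d-d\tau)^+=\frac12\mathbb E|Z_d-d\tau|\le\tau\sqrt d/2$. $\square$

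*Proof of Lemma 1.* Suppose $C_H(\lambda)\le K\lambda$ for all small $\lambda$. Then $K\ge1$, and $\beta:=\limsup_{p\downarrow0}|H(p)|/p$ lies in $[1/K,1]$. After changing the sign of $H$ if needed, take $p\downarrow0$ along a sequence with $a:=H(p)>0$ and $a/p\to\beta$.

Let $b=\max_{[0,p]}(-H)>0$. The value $-b$ is attained at a time at most $p-a-b$, so $b\le(\beta+o(1))(p-a-b)$. Every level below $-b$ is first reached after time $p+a+b$, so $p+a+b\le Kb$.

Divide by $p$ and pass to a subsequence with $b/p\to\bar b$. We obtain $(1+\beta)\bar b\le\beta(1-\beta)$ and $1+\beta\le(K-1)\bar b$. Hence
$$(1+\beta)^2\le(K-1)\beta(1-\beta).$$
Since $(1+\beta)^2-8\beta(1-\beta)=(3\beta-1)^2\ge0$, it follows that $K\ge9$. $\square$

*Proof of Theorem 1.* By (4), $\dot v_i=L\tau(b_i-v_i)$ with $|b_i|\le V$. This gives i).

The errors satisfy $e_0=0$ and
$$\mathcal Le_i=G_i(e,t):=\operatorname{sat}_{\tau V}\Phi_H\big((e_j-e_i+\eta_{ij})_{j\in\mathcal S_i}\big)-\mathcal Lx_0 ,$$
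which has the form required in Lemma 2. We bound $e_i$ from above. The bounds from below follow by reflection, which replaces $H$ by $-H$.

Let $0\le W_0\le W_1\le\cdots$ and $w_i=W_{d_i}$. For $d=d_i$, the largest value of $w$ on $\mathcal S_i$ is at most $W_{d+1}$, and the smallest is $W_{d-1}$. Therefore
$$G_i(w,t)\le\max\big\{\Phi_H(W_{d+1},W_{d-1})-W_d+\delta,\ -\tau V\big\}+\tau V_0 .\tag{7}$$

Take $\lambda=\Delta+s$ with $0\le s\le\tau(V-V_0)$. We may assume that $p=P_H(-\lambda)$ is finite. Set $W_d(t)=pd+sY_1(t-t_*)$. The first entry of the maximum in (7) is
$$H(p)+\delta=-s-\tau V_0\ge-\tau V.$$
Hence $G_i(w,t)\le-s\le\mathcal Lw_i$.

With $s=0$, Lemma 2 gives ii). With $s>0$, Lemma 3b) shows that $e_i\preceq w_i$ at time $0$ if $t_*$ is large. Lemma 2 and the monotone decay of $Y_1$ then give iii) for $\lambda$ close to $\Delta$. Larger $\lambda$ follow because $C_H$ is nondecreasing. For $H_2$, use (1) and let $\lambda\downarrow\Delta$. $\square$

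*Proof of Theorem 2.* Here $V_0=0$. We again prove the bound from above; the bound from below uses even indices in place of odd ones.

*Step 1: one level.* Fix a finite $\lambda\in(\delta,\delta+\tau V]$. Put $s=\lambda-\delta$, $k=k(\lambda)$, $q=q_k$ and
$$W_d(t)=(q+\delta)d+sY_d(t-t_*).$$
By Lemma 3a), all increments $W_d-W_{d-1}$ lie in $[q,q+a_k]$. On this interval $H_\rho(p)=q-p$, so $\Phi_H(W_{d+1},W_{d-1})=W_{d-1}+q$. Since $s\le\tau V$, inequality (7) gives
$$G_i(w,t)\le-s(Y_d-Y_{d-1})=\mathcal LW_d .$$

Say that *level $\lambda$ is reached* at a given time if, from that time on,
$$e_i\preceq(q+\delta)d_i+s\sqrt D/2\qquad\text{for all }i.$$
By (1), this implies $e_i\preceq\kappa_\rho\lambda D$.

Suppose that, at time $t_0$ and for some $A\ge0$,
$$e_i\preceq(q+\lambda)d_i+s(A-\tfrac12)\qquad\text{for all }i.\tag{8}$$
Choose $t_*=t_0+A\tau$. Lemma 3b) and $\theta\le\tau/2$ give $e_i\preceq w_i$ at $t_0$. By Lemmas 2 and 3c), level $\lambda$ is reached at time $t_0+(A+D)\tau$.

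*Step 2: the first level.* Let $s_0=\min\{\tau V,R/D\}$ and $\lambda_0=\delta+s_0$. Since $d_i\ge1$, (8) holds at time $0$ with $A=R/s_0$. So level $\lambda_0$ is reached by time $R/V+2D\tau$.

*Step 3: passing to a lower level.* Suppose level $\lambda'$ has been reached, where $\delta<\lambda<\lambda'\le a_{k+2}$ and $k=k(\lambda)$. Let $q'$ and $s'$ be the quantities attached to $\lambda'$. Then (8) holds with
$$A=\frac{(q'-q-s)^+D+s'\sqrt D/2}{s}+\frac12 .$$
We have $q'-q\le q_{k+2}-q_k=2(1+\rho)a_k$, $s'\le\rho^2a_k$ and $s\le a_k$. Hence level $\lambda$ is reached after a further time
$$(A+D)\tau\le\tau B\,\frac{a_k}{\lambda-\delta}.\tag{9}$$

*Step 4: summation.* Put $\omega=r/(\kappa_\rho D)>\delta$ and $\chi=\omega/(\omega-\delta)$. It suffices to reach a level at most $\omega$, so we are done if $\lambda_0\le\omega$. Otherwise, pass in decreasing order through the values $a_k\in(\omega,\lambda_0)$ with $k$ odd, and finally to $\omega$.

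The number $J$ of intermediate levels is at most $1+\ln(\lambda_0/\omega)/(2\ln\rho)$. Numbering them $j=0,1,\dots$ from the smallest, level $j$ satisfies $a_k-\delta\ge\rho^{2j}(\omega-\delta)$. By (9), they take at most $\tau B\,[J+\frac43(\chi-1)]$ in total. The last passage takes at most $\tau B\rho^2\chi$.

Adding the time of Step 2, and using $2D\le B/3$ and $\lambda_0/\omega\le1+\kappa_\rho Ds_0/r$, gives (5). $\square$

*Proof of Theorem 3.* Put $m=D-1$.

*Step 1: signs.* On the noise-free triangle there are solutions in which the two passive agents share a position $\xi$, with $\ddot\xi=F(-\xi,0;\dot\xi)$. If $F(a,0;0)=0$ for some $a\ne0$, there is a rest state away from the target, contrary to $\mathcal A_F(2,0)=0$. So $F(a,0;0)$ has constant sign for $a>0$.

If this sign were negative, a solution starting at rest at $\xi=-1$ would have $\dot\xi<0$ at all later times. Indeed, at a first return of $\dot\xi$ to zero we would need $\ddot\xi\ge0$, while $\xi<0$. Such a solution does not converge to $0$. The same reasoning applies for $a<0$. Hence
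$$aF(a,0;0)>0\quad(a\ne0),\qquad F(0,0;0)=0.\tag{10}$$

*Step 2: the search path.* Let $\mathcal Z=\{p\ge0:h(p)=0\}$, a closed set containing $0$, and define
$$H(p)=\operatorname{sgn}h(p)\cdot\operatorname{dist}(p,\mathcal Z).$$
Between two points at which $h$ has opposite signs there is a zero of $h$. So $H$ is 1-Lipschitz, and it is a search path.

*Step 3: rest states.* For $g,g'\ge0$, write $g\to g'$ if $F(a,-b;0)=0$ for some $a,b$ with $|a-g|\le\delta$ and $|b-g'|\le\delta$. Note that $0\to0$.

Given a chain $g_1\to\cdots\to g_m\to0$, place both agents that are $j$ hops from the active agent at $-(g_1+\dots+g_j)$, at rest. Their true relative positions are $(g_j,-g_{j+1})$, with $g_{m+1}=0$. Constant admissible errors then make every input zero. Thus
$$\mathcal A_F(D,\delta)\ge g_1+\dots+g_m .\tag{11}$$

*Step 4: descent.* Let $0\le\lambda<\delta$ and $\beta=\delta-\lambda$. We claim that $H(g)\le\lambda$ implies $g\to g'$ for some $g'\le(g-\beta)^+$.

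- If $h(g)\ge0$, there is $z\in\mathcal Z$ with $|z-g|\le\lambda$. Take $a=b=z$ and $g'=(g-\beta)^+$.
- If $h(g)<0$, then (10) and continuity give $b\in(0,g)$ with $F(g,-b;0)=0$. Take $a=g$ and $g'=(b-\beta)^+$.

Suppose now that $H\le\lambda$ on $[0,g]$. The claim yields a chain from $g$ to $0$ whose consecutive nonzero terms decrease by at least $\beta$. If it has at most $m$ nonzero terms, pad it with zeros. Otherwise, keep its last $m$ nonzero terms. By (11),
$$\mathcal A_F(D,\delta)\ge\min\{g,\ \beta m(m-1)/2\}.\tag{12}$$

*Step 5: conclusion.* Let $0<\lambda<\delta$ and $P=P_H(\lambda)$. If $P=\infty$, then (12) holds for every $g$, so $\mathcal A_F(D,\delta)/D\to\infty$.

If $P<\infty$, then $P$ is at distance $\lambda$ from $\mathcal Z$, so $P\to P$. Also, $H\le\lambda$ on $[0,P]$. A chain can therefore stay at $P$ and then descend to $0$ in at most $\lceil P/\beta\rceil$ steps. By (11), $\mathcal A_F(D,\delta)\ge(m-\lceil P/\beta\rceil)P$.

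In both cases, $\liminf_D\mathcal A_F(D,\delta)/D\ge P_H(\lambda)$.

The reflected law $-F(-y;-v)$ has the same $\mathcal A_F$. By permutation invariance its drift is $-h$, so its search path is $-H$. This gives the same bound with $P_H(-\lambda)$ and proves i). Part ii) follows from Lemma 1 by taking $\delta=\lambda(1+\lambda)$.

For iii), reflect if needed so that $h\le0$ on $[0,p_0]$, and use (12) with $\lambda=0$ and $g=p_0$. $\square$

*Proof of Theorem 4.* Put $m=D-1$ and $H(p)=f(p,-p)$, which is a search path. Let $\sigma_\pm(q)=\max_{[0,q]}(\pm H)$. By uniqueness of solutions, the two agents $j$ hops from the active agent share a position $\xi_j$, and
$$\mathcal L\xi_j=f(\xi_{j-1}-\xi_j,\ \xi_{j+1}-\xi_j),\qquad\xi_0=0,\quad\xi_{m+1}=\xi_m .$$
We study the run from $+R$. The run from $-R$ is obtained by reflection, which replaces $H$ by $-H$.

*Step 1: a slowly falling profile.* For $q>0$ and $1\le\Lambda\le m$, set
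$$g_j=q\min\{1,(m+1-j)/\Lambda\},\qquad s=\sigma_-(q)+q/\Lambda,$$
$$w_j(t)=g_1+\dots+g_j-s(t-t_0)/\tau .$$
Then $g_{m+1}=0$, $w_0\le0$ for $t\ge t_0$, and
$$f(-g_j,g_{j+1})\ge H(g_j)-q/\Lambda\ge-s=\mathcal Lw_j .$$
By Lemma 2, if $\xi_j\succeq qj$ for all $1\le j\le m$ at time $t_0$, then $\xi_m\succeq w_m$ from then on.

For ii), assume by reflection that $H\ge0$ on $[0,R/m]$. Take $q=R/m$, $\Lambda=m$ and $t_0=0$. Then $\xi_m(t)>R/2-Rt/(m^2\tau)$, which proves ii).

*Step 2: passage times.* For $0<p\le R/m$, let $t_+(p)$ be the first time at which $\min\{\xi_m,\xi_m+\theta\dot\xi_m\}\le pm$. Define $t_-(p)$ in the same way for the reflected run from $-R$. Both functions are nonincreasing. It suffices to bound $\max_\pm t_\pm(r/m)$ from below, so assume that both times are finite.

Let $r/m\le p<q\le R/m$ with $H(q)\ge0$. The static profile $qj$ satisfies $\mathcal L(qj)=0\le f(-q,q)$. Lemma 2 with $J=\{1,\dots,m-1\}$ shows that $\xi_j\succeq qj$ for all $1\le j\le m$ up to time $t_+(q)$.

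Apply Step 1 with $t_0=t_+(q)$ and $\Lambda=\sqrt m$. Since $\sum_jg_j\ge q(m-\sqrt m)$ and $\theta s/\tau\le q$,
$$pm\ge q(m-\sqrt m-1)-s\,\big(t_+(p)-t_+(q)\big)/\tau .$$
With $\epsilon=2/\sqrt m$, this and its reflection give
$$\frac{t_\pm(p)-t_\pm(q)}{m\tau}\ge\frac{(1-\epsilon)q-p}{\sigma_\mp(q)+\epsilon q}\qquad\text{whenever }\pm H(q)\ge0 .\tag{13}$$

*Step 3: a potential.* Put $S=(t_++t_-)/(m\tau)$. Let $z(q)$ be the largest zero of $H$ in $[0,q]$, and define
$$\nu(q)=\max\Big\{\frac q{20},\ \max_{[0,z(q)]}|H|\Big\}\in[q/20,\,q].$$
Choose $\vartheta\in(0,1/20)$ so small that $\gamma':=\gamma_*(1-20\vartheta)/(1+\vartheta)>\gamma$. Choose $D_0$ so that $\epsilon\le\vartheta^2/20$ and $\gamma'm\ge\gamma D$ for $D\ge D_0$.

We claim that for every $q\in[r/(m\vartheta),R/m]$ there is $p\in[\vartheta q,\,0.9q]$ with
$$S(p)-S(q)\ge2\gamma'\ln\frac{\nu(q)}{\nu(p)} .\tag{14}$$

*Case I: $\nu(q)=q/20$.* The function $H$ has one sign on $[z(q),q]$, say $H\ge0$. Then $\sigma_-(q)\le q/20$. Take $p=q/2$, so that $\nu(q)/\nu(p)\le2$. By (13),
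$$S(p)-S(q)\ge\frac{1/2-\epsilon}{1/20+\epsilon}\ge9>2\gamma_*\ln2 .$$

*Case II: $a:=\nu(q)>q/20$.* The value $a$ is attained by $|H|$ between consecutive zeros $q'<q''\le z(q)$. Say $H>0$ on $(q',q'')$. The Lipschitz bound gives $q''-q'\ge2a$.

Take $p=\max\{q',\vartheta q\}$ and $b=\nu(p)$. Then $p\le0.9q$, $p<q''$ and $z(p)=q'$. It follows that
$$\sigma_+(q'')\le a,\qquad\sigma_-(q'')\le b,\qquad\epsilon q\le\vartheta\min\{a,b\}.$$
Moreover,
$$(1-\epsilon)q''-p\ge2a-2\vartheta q\ge2a(1-20\vartheta).$$
Since $H(q'')=0$, both inequalities in (13) apply at $q''$. Using also $S(q'')\ge S(q)$,
$$S(p)-S(q)\ge2\,\frac{1-20\vartheta}{1+\vartheta}\Big(1+\frac ab\Big)\ge2\gamma'\ln\frac ab .$$
The last step uses $1+x\ge\gamma_*\ln x$ for $x>0$, which follows from (2). This proves (14).

*Step 4: summation.* Iterate (14) from $q=R/m$ until $q<r/(m\vartheta)$. The final value is still at least $r/m$. Telescoping gives
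$$S(r/m)\ge2\gamma'\ln\frac{\vartheta R}{20r}.$$
One of $t_\pm(r/m)$ is at least $m\tau S(r/m)/2$, which proves i) with $c_0=\vartheta/20$. $\square$

*Proof of Proposition 1.* For i), take a noise-free solution. Shift each agent by $\pm d_i\delta$ and set $\eta_{ij}=\mp(d_j-d_i)\delta$. No measurement changes, so both shifted motions are solutions. Their errors at agent $i$ differ by $2d_i\delta$.

For ii), let $\xi_i$ be the difference between the two runs, with $\xi_0=2R$, and let $X_d=\max_{d_i\ge d}|\xi_i|$. With zero initial data, $|\xi_i(t)|\le\tau^{-1}\int_0^t|\mathcal L\xi_i|$. The Lipschitz bound then gives
$$X_0\le2R+\frac2\tau\int_0^tX_0,\qquad X_d\le\frac2\tau\int_0^tX_{d-1}\quad(d\ge1).$$
For $t\le D\tau/11$, it follows that
$$X_D(t)\le2R\sum_{k\ge D}\frac{(2t/\tau)^k}{k!}\le2R\,(2e/11)^D<R .$$
So a deepest agent cannot be within $R/2$ of its target in both runs. $\square$
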